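# PEARL-EXTRAPROX: OPTIMAL COMMUNICATION IN MULTIPLAYER FEDERATED LEARNING WITH ONE NONSMOOTH PLAYER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multiplayer federated learning (MpFL), players seek an equilibrium using gradients with respect to their own actions, and they communicate only occasionally. The guarantees for PEARL-Prox (Yoon & Loizou, 2025) and its successors need Lipschitz-type control of the coupling between players. We determine what local computation achieves without such control. We consider monotone games with globally bounded gradients, in which one player may be nonsmooth and every other player is smooth *in its own action only*. On bounded action sets, the dimension-free number of rounds needed to reach gap $\epsilon$ is $\Theta(\epsilon^{-4/3})$, compared with $\Theta(\epsilon^{-2})$ without local steps. A new algorithm, PEARL-ExtraProx, attains this rate. The lower bound holds for all randomized protocols with any finite number of local gradient or exact proximal queries, in a dimension that grows with that number. More generally, we determine the minimax error up to universal constants for every number of players, local budget and noise level, and for Hölder smoothness. After adding quadratic regularizers, reaching squared distance $\epsilon$ from the equilibrium takes $\Theta(\epsilon^{-1/3})$ rounds.

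## 1 INTRODUCTION

Classical federated learning (FL) trains one model for clients who share a goal. *Multiplayer federated learning* (Yoon et al., 2025) gives each client its own action and objective, and asks for a Nash equilibrium. In both settings, the central question is how much communication can be replaced by local computation.

In games, the obstacle is *player drift*: players who optimize for too long against outdated actions can drive the joint action away from equilibrium. Yoon & Loizou (2025) addressed this with PEARL-Prox, in which each player solves a proximal subproblem. Luo et al. (2026) later showed that, for smooth saddle problems, the number of rounds is governed by the Lipschitz constant of the coupling.

These results assume that a player's gradient reacts in a Lipschitz-type manner to the actions of the others. We call such conditions *cross-smoothness*. Yoon & Loizou (2025, Section 4.1) regard some condition of this kind as necessary, and supply it through star-cocoercivity. They also require every player to be smooth, although proximal steps are particularly suited to nonsmooth objectives.

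Suppose that one player is nonsmooth and that cross-smoothness is not assumed. To our knowledge, the best available guarantee is then the $\mathcal O(\epsilon^{-2})$ rate of the subgradient method, which communicates after every step. In classical FL, local computation improves this to $\mathcal O(\epsilon^{-1})$ rounds. We show that for games the answer lies strictly between the two.

### 1.1 MAIN CONTRIBUTIONS

Our results concern monotone games whose joint gradient is bounded by $G$ on the whole space. In this summary, each player $i\ge2$ is $L_i$-smooth in its own action, $L=\sum_{i\ge 2}L_i$, and the joint action set has radius $B$.

⋄ **Monotonicity limits drift.** The gradients of the smooth players are automatically $\frac12$-Hölder in all actions (Lemma 4.4).

⋄ **PEARL-ExtraProx.** With enough local steps, our algorithm reaches gap $\epsilon$ in $\mathcal O\big(1+(GL)^{2/3}B^2\epsilon^{-4/3}\big)$ rounds (Theorem 4.5).

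⋄ **A matching lower bound.** Our main result shows that, in high dimension, no randomized protocol improves on this algorithm, whatever it communicates (Theorems 5.1 and 5.2). With $R\ge3$ rounds, $\tau$ gradient queries per player and round, and noise level $\sigma$, the minimax expected gap is of order

$$
\min\left\{GB,\ \frac{(G+\sigma)B}{\sqrt{R\tau}}\right\}+\min\left\{\frac{GB}{\sqrt R},\ \frac{\sqrt{GL}\,B^{3/2}}{R^{3/4}}\right\}.
$$

⋄ **Strongly monotone games.** If each objective is regularized by $\frac\mu2\|x_i\|^2$, the optimal dimension-free number of rounds for squared distance $\epsilon\to0$ is $\Theta\big((GL/\mu^2)^{2/3}\epsilon^{-1/3}\big)$ (Theorems 4.6 and 5.3). Hence the logarithmic complexity of PEARL-Prox cannot be extended to this class.

## 2 MPFL: FORMULATION AND RELATED TOPICS

### 2.1 FORMULATION AND NOTATIONS

There are $n\ge2$ players. Player $i$ chooses $x_i\in\mathbb R^{d_i}$ and has an objective $f_i\colon\mathbb R^D\to\mathbb R$, where $D=\sum_i d_i$. Each $f_i$ is convex in $x_i$. For a joint action $z=(x_1,\dots,x_n)$, the *joint gradient operator* is

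$$F(z)=\partial_{x_1}f_1(z)\times\cdots\times\partial_{x_n}f_n(z).$$

The action sets $\mathcal X_i\ni0$ are public, compact and convex. Their product $\mathcal Z$ lies in the ball of radius $B$ about the origin. We measure accuracy by the usual merit function for monotone problems,

$$\operatorname{Gap}(\hat z)=\sup_{z\in\mathcal Z,\ g\in F(z)}\langle g,\hat z-z\rangle .$$

**Protocols.** An $(R,\tau)$*-protocol* runs for $R$ rounds. In each round, each player makes at most $\tau$ adaptive queries to its own gradient oracle, at arbitrary points of $\mathbb R^D$. After each round, the players pool everything they know. They may share randomness, and they finally output $\hat z\in\mathcal Z$. We impose no span condition and no limit on message size.

The symbols $\lesssim$ and $\asymp$ hide universal constants.

### 2.2 CLOSELY RELATED SETTINGS: SIMILARITIES AND DIFFERENCES

**Games with cross-smoothness.** PEARL-SGD, PEARL-Prox and the compressed methods of Balani et al. (2026) assume smooth players and a star-cocoercive operator. Zindari et al. (2025) exploit weak coupling. For smooth saddle problems with coupling constant $L_{xy}$, Luo et al. (2026) obtain $\mathcal O(L_{xy}B^2/\epsilon)$ rounds and prove optimality among gradient-span methods. Our protocols are the randomized version of theirs, but our class places no bound on $L_{xy}$.

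**Partly nonsmooth saddle problems.** The closest algorithm is OGAProx (Boţ et al., 2023). It combines a proximal step in a nonsmooth variable with an optimistic step in a smooth one. Its $\mathcal O(1/\epsilon)$ rate requires the gradient in the smooth variable to be Lipschitz in *both* variables. Theorem 5.1 shows that this requirement cannot simply be dropped. Nguyen & Gasnikov (2026) allow Hölder-smooth individual terms, with bilinear coupling.

**Classical FL.** A sum of Lipschitz convex losses can be minimized in $\mathcal O(1/\epsilon)$ rounds using local subgradient steps (Scaman et al., 2018; Lan et al., 2020). There, each client differentiates its loss in all variables. In MpFL, each player differentiates only in its own block.

## 3 PLAYER DRIFT WITHOUT CROSS-SMOOTHNESS

When player 1 moves a distance $\delta$ between synchronizations, the gradients held by the other players become outdated. Under Lipschitz coupling, their error is $\mathcal O(\delta)$, and a sufficiently strong proximal term absorbs it completely.

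To see why the error can be larger, consider a zero-sum game with payoff

$$\phi(x,y)=\min_{t\in\mathcal K}\ \{C(x,t)+\langle t,y\rangle\}. \tag{1}$$

Here $x$ is an investment, $y$ is a vector of prices, and $t$ is a recourse decision in a compact convex set. Suppose that $C$ is jointly convex, Lipschitz in $x$ and strongly convex in $t$. Then $\phi$ is smooth in $y$, and $\nabla_y\phi$ is the optimal recourse. However, the standard perturbation argument bounds its change by only $\mathcal O(\sqrt\delta)$ when $x$ moves by $\delta$.

This suggests the rate. A trajectory with $R$ orthogonal steps in a ball of radius $B$ has step length $s=B/\sqrt R$. A gradient error of order $\sqrt s$ over such a step costs $s^{3/2}\propto R^{-3/4}$. Sections 4 and 5 prove that this order is both attainable and unavoidable.

## 4 PEARL-EXTRAPROX: ALGORITHM DESIGN AND ANALYSIS

Write $z=(x,y)$ with $x=x_1$ and $y=x_{-1}$. Let $\Pi$ be the projection onto $\prod_{i\ge2}\mathcal X_i$, which acts player by player. Set $W=\tau(\tau+3)/2$ and $w_k=(k+1)/W$, so that $\sum_{k=1}^\tau w_k=1$.

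---

**Algorithm 1** PEARL-ExtraProx

**Input:** $\lambda>0$, number of iterations $P$, local budget $\tau$, initial point $z^0\in\mathcal Z$.

For $p=0,\dots,P-1$, perform three rounds.

1. Players $i\ge2$ average $\tau$ oracle answers at $z^p$ to form $q^p$. They broadcast $\bar y^p=\Pi(y^p-q^p/\lambda)$.

2. Player 1 sets $x^{p,0}=x^p$. For $k=1,\dots,\tau$, it obtains an answer $g^{p,k}$ at $z^{p,k}:=(x^{p,k-1},\bar y^p)$ and computes
$$x^{p,k}=\arg\min_{x\in\mathcal X_1}\Big\{\langle g^{p,k},x\rangle+\tfrac\lambda2\|x-x^p\|^2+\tfrac{\lambda k}4\|x-x^{p,k-1}\|^2\Big\}.$$
It then draws $K$ with $\Pr(K=k)=w_k$, and broadcasts $x^{p+1}=x^{p,\tau}$ and $x^{p,K-1}$.

3. Players $i\ge2$ average $\tau$ oracle answers at $z^{p,K}$ to form $\bar q^p$. They broadcast $y^{p+1}=\Pi(y^p-\bar q^p/\lambda)$.

**Output:** $\hat z=\frac1P\sum_{p}\sum_k w_kz^{p,k}$.

---

Player 1 approximately solves the PEARL-Prox subproblem, but against the actions that the others have just announced. Consequently, the analysis needs no continuity of that player's subgradient.

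### 4.1 THEORETICAL ASSUMPTIONS

**Assumption 4.1.** For all $z,z'\in\mathbb R^D$, $g\in F(z)$ and $g'\in F(z')$, we have $\langle g-g',z-z'\rangle\ge0$ and $\|g\|\le G$.

**Assumption 4.2.** There are $\nu\in(0,1]$ and $L_2,\dots,L_n>0$ such that, for every $i\ge2$ and every $x_{-i}$, the function $f_i(\cdot;x_{-i})$ is differentiable and
$$\|\nabla_{x_i}f_i(x_i;x_{-i})-\nabla_{x_i}f_i(x_i';x_{-i})\|\le L_i\|x_i-x_i'\|^\nu .$$

**Assumption 4.3.** Given the past, the answer to a query of player $i$ at $z$ has mean in $\partial_{x_i}f_i(z)$ and variance at most $\sigma_i^2$, where $\sum_i\sigma_i^2\le\sigma^2$.

We use the notation

$$\theta=\frac{\nu}{1+\nu},\qquad L=\Big(\sum_{i\ge2}L_i^{2/(1+\nu)}\Big)^{(1+\nu)/2},\qquad H=G^\theta L^{1-\theta}.$$

For $\nu=1$, these are $\theta=\frac12$, $L=\sum_{i\ge2}L_i$ and $H=\sqrt{GL}$.

The operator $F$ is maximal monotone. Indeed, suppose that $(z,g)$ is monotonically related to its graph. Varying one action at a time and using maximality of convex subdifferentials gives $g\in F(z)$. In particular, the gap vanishes exactly at the equilibria on $\mathcal Z$.

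### 4.2 CONVERGENCE IN MONOTONE GAMES

Let $F_{-1}=(\nabla_{x_i}f_i)_{i\ge2}$. Assumption 4.2 concerns only each player's own action, but monotonicity transfers part of this regularity to every direction.

**Lemma 4.4.** Under Assumptions 4.1 and 4.2,
$$\|F_{-1}(z)-F_{-1}(z')\|\le\omega(\|z-z'\|),\qquad\text{where }\ \omega(\delta)=\min\{2G,\,3H\delta^\theta\}.$$

**Theorem 4.5.** Suppose that Assumptions 4.1–4.3 hold and $R\ge3$. Let $P=\lfloor R/3\rfloor$, $s=B/\sqrt P$ and $V=(G^2+\sigma^2)/\tau$. Then Algorithm 1 with $z^0=0$ and $\lambda=3(\omega(s)+\sqrt V)/s$ satisfies
$$\mathbb E\operatorname{Gap}(\hat z)\le6s\big(\omega(s)+\sqrt V\big).$$

### 4.3 CONVERGENCE IN STRONGLY MONOTONE GAMES

The *$\mu$-regularized game* has objectives $f_i+\frac\mu2\|x_i\|^2$ and unconstrained actions. By Minty's theorem it has a unique equilibrium $z^\star$, characterized by $-\mu z^\star\in F(z^\star)$. Thus $\|z^\star\|\le G/\mu$. Define

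$$\mathcal R_\epsilon=\min\left\{\frac{G^2}{\mu^2\epsilon},\ \Big(\frac H\mu\Big)^{\frac2{1+\theta}}\epsilon^{-\frac{1-\theta}{1+\theta}}\right\}.$$

**Theorem 4.6.** Suppose that $f_1,\dots,f_n$ satisfy Assumptions 4.1–4.3 and that $0<\epsilon\le G^2/(2\mu^2)$. On the $\mu$-regularized game, Algorithm 1 with restarts attains $\mathbb E\|\hat z-z^\star\|^2\le\epsilon$ within
$$\mathcal O\left(\mathcal R_\epsilon+\frac{G^2+\sigma^2}{\mu^2\epsilon\tau}+\log\frac{G^2}{\mu^2\epsilon}\right)$$
rounds.

## 5 LOWER BOUNDS AND COMMUNICATION EFFICIENCY

A *proximal query* by player $i$ returns $\operatorname{Prox}_{\frac1\lambda f_i(\cdot;x_{-i})}(x_i)$ exactly, for a joint action and a parameter $\lambda>0$ of its choice. This is the operation used by exact PEARL-Prox.

**Theorem 5.1.** Fix $n\ge2$, $\nu\in(0,1]$, positive $G,B,L_2,\dots,L_n$, and $R,\tau\ge1$. In a sufficiently large dimension depending on these parameters, there are Euclidean balls $\mathcal X_i$ with the following property. For every $(R,\tau)$-protocol, some game satisfying Assumptions 4.1–4.3 with $\sigma=0$ has
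$$\mathbb E\operatorname{Gap}(\hat z)\ge\frac{s\min\{G,Hs^\theta\}}{3200},\qquad s=\frac B{2\sqrt R}.$$
This remains true if proximal queries are allowed. For $n=2$, the game is zero-sum.

Let $\mathcal E(R,\tau)$ be the minimax expected gap of $(R,\tau)$-protocols with gradient queries under Assumptions 4.1–4.3, maximized over dimensions and action sets.

**Theorem 5.2.** For all parameters as above, all $\sigma\ge0$ and all $R\ge3$,
$$\mathcal E(R,\tau)\asymp\min\left\{GB,\frac{(G+\sigma)B}{\sqrt{R\tau}}\right\}+\min\left\{\frac{GB}{\sqrt R},\ H\Big(\frac B{\sqrt R}\Big)^{1+\theta}\right\}.$$

**Theorem 5.3.** Let $1\le R\le10^{-8}\mathcal R_\epsilon$ and $\tau\ge1$. In a sufficiently large dimension, every $(R,\tau)$-protocol has $\mathbb E\|\hat z-z^\star\|^2>\epsilon$ on the $\mu$-regularization of some game satisfying Assumptions 4.1–4.3 with $\sigma=0$. This remains true with proximal queries.

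**Communication efficiency.** Take $\nu=1$, $\sigma\lesssim G$ and small $\epsilon$. By Theorem 5.2, the optimal number of rounds is of order
$$\frac{G^2B^2}{\tau\epsilon^2}+\frac{(GL)^{2/3}B^2}{\epsilon^{4/3}}.$$
Local steps therefore give a linear speedup until $\tau\asymp(G^2/(L\epsilon))^{2/3}$, and no further improvement in order. If all $L_i$ are equal, the second term grows as $n^{2/3}$. For general $\nu$, the exponent $4/3$ becomes $(2+2\nu)/(1+2\nu)$.

**Idea of the construction.** The hard game has the form (1). A unit of load travels along a line of slots. Player 1 opens the gates between slots, and player 2 charges tolls where the load stops. Each gate and each toll is a hidden direction. A toll reveals the next gate, and a gate reveals the next toll, so progress requires communication.

The difficulty is to make player 2 smooth. A quadratic penalty on the load would do so, but it rewards spreading the load, and a single player could then explore the line alone. We instead use a $\chi^2$ penalty relative to a movable capacity. This penalty never increases when slots are merged. Far from the relevant actions it loses its curvature. There we first switch off the gates, and only then pass to a quadratic penalty.

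## 6 CONCLUSION

For monotone games with bounded gradients and one nonsmooth player, smoothness of the remaining players in their own actions is enough for local computation to save a polynomial number of rounds. We have determined this saving up to constants.

Our lower bounds use a dimension that grows with the local budget. They do not cover fixed dimension, or players who can differentiate their objectives in the other players' actions. We have also not determined the optimal rate when player 1 has a Hölder gradient.

## A FURTHER DISCUSSION ON RELATED WORK

**Upper bounds.** Lemma 4.4 is an analogue of the Landau–Kolmogorov interpolation inequality for monotone operators. Algorithm 1 combines the extragradient method (Korpelevich, 1976; Juditsky et al., 2011) with the inner loop and weights of gradient sliding (Lan, 2016). Absorbing a Hölder error into a quadratic term follows Nesterov (2015).

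**Lower bounds.** Hard functions built from maxima go back to Nemirovski & Yudin (1983). Arjevani & Shamir (2015) split a chain between two machines. Woodworth & Srebro (2016) and Carmon et al. (2020) hide chains along random directions, and the soft projection in Appendix C.2 comes from the latter paper. Our new ingredient is the game of Appendix C.1, which combines an alternating chain, bounded gradients and one smooth player.

## B MISSING PROOFS FOR SECTION 4

### B.1 PROOF OF LEMMA 4.4

Let $\delta=\|z'-z\|>0$. Fix $i\ge2$, a unit vector $e$ in block $i$, and $t>0$. Write $F_i=\nabla_{x_i}f_i$. Monotonicity between $z$ and $z'+te$ gives
$$0\le2G\delta+t\langle F_i(z'+te)-F_i(z),e\rangle\le2G\delta+L_it^{1+\nu}+t\langle F_i(z')-F_i(z),e\rangle .$$
Choose $e$ opposite to $F_i(z')-F_i(z)$, and take $t=(2G\delta/L_i)^{1/(1+\nu)}$. Then
$$\|F_i(z')-F_i(z)\|\le2(2G\delta)^\theta L_i^{1-\theta}.$$
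Sum the squares over $i\ge2$ and use $2^{1+\theta}<3$. The bound $2G$ is immediate. ∎

### B.2 A REGRET BOUND

Let $\Gamma^{p,k}\in F(z^{p,k})$ be the element whose first block is the conditional mean of $g^{p,k}$. Define
$$\operatorname{Reg}(z)=\sum_{p,k}w_k\langle\Gamma^{p,k},z^{p,k}-z\rangle .$$

**Lemma B.1.** Suppose that Assumption 4.3 holds and that, on $\mathcal Z$:

- player 1's subgradients are bounded by $G'$;
- $F_{-1}$ has a nondecreasing modulus of continuity $\omega$, with $\omega(\delta)/\delta$ nonincreasing.

Let $V=(G'^2+\sigma^2)/\tau$, and let $s>0$ satisfy $\lambda s\ge3(\omega(s)+\sqrt V)$. Then there is a random variable $Q$ with $\mathbb EQ\le\lambda Ps^2$ such that
$$\operatorname{Reg}(z)\le\lambda\|z-z^0\|^2+Q\qquad\text{for all }z\in\mathcal Z.$$

*Proof.* **Player 1.** Fix $p$, and abbreviate $x^{p,k}$ and $g^{p,k}$ by $x_k$ and $g_k$. Optimality and strong convexity of the inner step give
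$$\langle g_k,x_k-x\rangle+\tfrac\lambda2\|x_k-x^p\|^2+\tfrac{\lambda k}4\|x_k-x_{k-1}\|^2\le\tfrac\lambda2\|x-x^p\|^2+\tfrac{\lambda k}4\|x-x_{k-1}\|^2-\tfrac{\lambda(k+2)}4\|x-x_k\|^2 .$$
Add the inequality $\langle g_k,x_{k-1}-x_k\rangle\le\frac{\|g_k\|^2}{\lambda k}+\frac{\lambda k}4\|x_k-x_{k-1}\|^2$, multiply by $w_k$, and sum over $k$. Using $(\tau+1)(\tau+2)=2W+2$, $w_{k+1}\le\frac32w_k$ and $x_0=x^p$, we obtain
$$\sum_kw_k\langle g_k,x_{k-1}-x\rangle\le\tfrac\lambda2\big(1+\tfrac1W\big)\big(\|x-x^p\|^2-\|x-x^{p+1}\|^2\big)-\tfrac\lambda3\sum_kw_k\|x_{k-1}-x^p\|^2+\tfrac2{\lambda W}\sum_k\|g_k\|^2 . \tag{2}$$
The last term has expectation at most $4V/\lambda$.

**The other players.** The optimality conditions of the two projections, together with Young's inequality, give the extragradient estimate
$$\langle\bar q^p,\bar y^p-y\rangle\le\tfrac\lambda2\big(\|y-y^p\|^2-\|y-y^{p+1}\|^2-\|\bar y^p-y^p\|^2\big)+\tfrac1{2\lambda}\|\bar q^p-q^p\|^2 . \tag{3}$$
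Put $\delta_{p,k}=\|z^{p,k}-z^p\|$ and $A_p=\mathbb E\sum_kw_k\omega(\delta_{p,k})^2$. Then $\mathbb E\|\bar q^p-F_{-1}(z^p)\|^2\le A_p+V$. Hence the last term of (3) has expectation at most $(A_p+2V)/\lambda$.

**Noise.** The vectors
$$\xi^{p,k}=w_k(\Gamma_1^{p,k}-g^{p,k}),\qquad\bar\xi^p=\sum_kw_kF_{-1}(z^{p,k})-\bar q^p$$
are martingale differences. Let $\Xi=(\sum_{p,k}\xi^{p,k},\sum_p\bar\xi^p)$. Then $\operatorname{Reg}(z)$ equals the sum over $p$ of the left sides of (2) and (3), plus $\langle\Xi,z^0-z\rangle$, plus a mean-zero term that does not involve $z$. We have
$$\langle\Xi,z^0-z\rangle\le\tfrac\lambda4\|z-z^0\|^2+\tfrac1\lambda\|\Xi\|^2,\qquad\mathbb E\|\Xi\|^2\le\sum_p(A_p+3V),$$
where the second bound uses $\sum_kw_k^2\le2/\tau$.

**Summation.** Since $W\ge2$, telescoping gives the claimed inequality with
$$\mathbb EQ\le\sum_p\mathbb E\sum_kw_k\left(\frac{2\omega(\delta_{p,k})^2+9V}\lambda-\frac\lambda3\delta_{p,k}^2\right).$$
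If $\delta\ge s$, then $\omega(\delta)\le\lambda\delta/3$, and the bracket is at most $9V/\lambda$. If $\delta\le s$, it is at most $(2\omega(s)^2+9V)/\lambda$. Both bounds are at most $\lambda s^2$. ∎

### B.3 PROOF OF THEOREM 4.5

Monotonicity gives $\operatorname{Gap}(\hat z)\le\sup_{z\in\mathcal Z}\operatorname{Reg}(z)/P$. By Lemmas 4.4 and B.1, its expectation is at most $\lambda B^2/P+\lambda s^2=2\lambda s^2$. ∎

### B.4 PROOF OF THEOREM 4.6

Restrict each player to the ball of radius $G/\mu$, so that $z^\star\in\mathcal Z$. Lemma B.1 applies to the regularized game with $G'=2G$ and modulus $\omega(\delta)+\mu\delta$. Strong monotonicity and Jensen's inequality give $\operatorname{Reg}(z^\star)\ge\mu P\|\hat z-z^\star\|^2$.

Suppose that $\mathbb E\|z^0-z^\star\|^2\le\Delta$. Take $s^2=\Delta/P$ and $\lambda=\mu P/4$. The condition of Lemma B.1 holds if
$$P\ge36,\qquad\mu Ps\ge36\,\omega(s),\qquad\mu Ps\ge36\sqrt V .$$
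These conditions are met by some $P\lesssim1+\mathcal R_\Delta+V/(\mu^2\Delta)$. The output then satisfies $\mathbb E\|\hat z-z^\star\|^2\le2\lambda\Delta/(\mu P)=\Delta/2$.

Start from $z^0=0$ and $\Delta=G^2/\mu^2$, and repeat until $\Delta\le\epsilon$. Since $\mathcal R_{\Delta/2}\ge2^{1/3}\mathcal R_\Delta$, the nonconstant terms sum geometrically. ∎

## C MISSING PROOFS FOR SECTION 5

### C.1 THE HARD GAME

We first construct a two-player zero-sum game. Fix $N\ge1$ and $\beta\in(0,1]$, and put $\gamma=\beta/(5000N)$. The actions are $x,y\in(\mathbb R^d)^N$. Let $u_j$ and $v_j$ be unit vectors supported on the $j$-th block. Write
$$a_j=\langle u_j,x\rangle,\quad b_j=\langle v_j,y\rangle\quad(j\le N),\qquad a_{N+1}=-\gamma,\quad b_{N+1}=0 .$$

Let $\mathcal K$ be the polytope of capacities $c$, loads $\ell$ and tolled loads $t$, all in $\mathbb R^{N+1}$, that satisfy
$$0\le t_j\le\ell_j\le c_j,\qquad\ell_j-t_j\le2\gamma,\qquad\sum_jc_j=1 .$$
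Let $S_j=\sum_{i>j}c_i$. With the convention $0/0=0$, define
$$r=\Big\|x-\sum_{j\le N}S_ju_j\Big\|,\qquad\chi=\sum_j\frac{\ell_j^2}{c_j},\qquad T_j=1-\sum_{i\le j}\ell_i-(a_j+\gamma),\qquad T=\max_{j\le N+1}T_j .$$
Let $h(r)=4r^2$ for $r\le4$ and $h(r)=32r-64$ for $r\ge4$. Finally, set
$$\Psi=\max\{4T,\ 12(r-1)\}+\max\{h(r)+\chi,\ \|\ell\|^2+70(r-3)\},$$
$$\Phi=\Psi+\tfrac12\|\ell-t\|^2+\sum_jt_j(b_j+3\gamma)+50\gamma\sum_jj\,(c_j+\ell_j),$$
$$\phi(x,y)=\min_{(c,\ell,t)\in\mathcal K}\Phi .$$

On $\mathcal K$, we have $0\le\chi\le1$, $\|\ell\|\le1$ and $T\ge T_{N+1}\ge0$. Also $T\le1+r$, because $a_j\ge S_j-r\ge-r$ for $j\le N$. These bounds give three facts.

- **(Z1)** If $r\le2$, the second maximum equals $h(r)+\chi$.
- **(Z2)** If $r\ge2$, the first maximum equals $12(r-1)$.
- **(Z3)** If $r>3.9$, the second maximum equals $\|\ell\|^2+70(r-3)$.

**Lemma C.1 (Regularity).** The function $\phi$ is convex and $82$-Lipschitz in $x$. It is concave, $1$-Lipschitz and $2$-smooth in $y$. The optimal $t$ is unique, and $\nabla_y\phi=\sum_{j\le N}t_jv_j$. Both $\phi$ and the optimal $t$ are determined by $(\|x\|,a,b)$.

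*Proof.* The function $\Phi$ is continuous and jointly convex in $(x,c,\ell,t)$. It is $(12+70)$-Lipschitz in $x$, and affine in $y$ with slope of norm at most $1$. This proves the convexity, concavity and Lipschitz claims. The last claim follows by expanding $r^2$.

For smoothness, fix $x$. We show that $\Psi-\frac12\|\ell\|^2$ is convex in $(c,\ell)$.

First, $c_j=S_{j-1}-S_j$ with $S_0=1$ and $S_{N+1}=0$. Any feasible variation therefore satisfies $\|\dot c\|\le2\|\dot S\|$, so $4r^2-\|c\|^2$ is convex.

Second, the scalar function $\ell^2/c+c^2-\ell^2/2$ is convex on $\{0\le\ell\le c\le1\}$. Indeed, for $c>0$ and $\vartheta=\ell/c\le1$, its second directional derivative is
$$\tfrac2c(\dot\ell-\vartheta\dot c)^2+2\dot c^2-\dot\ell^2\ \ge\ 2(\dot\ell-\vartheta\dot c)^2+2(\vartheta\dot c)^2-\dot\ell^2\ \ge\ 0 .$$

Hence $4r^2+\chi-\frac12\|\ell\|^2$ is convex. Subtract $\frac12\|\ell\|^2$ from the second maximum in $\Psi$. On $\{r<4\}$, the result is a maximum of two convex functions. On $\{r>3.9\}$, it equals a convex function by (Z3). It is therefore locally convex, and thus convex.

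Finally,
$$\tfrac12\|\ell\|^2+\tfrac12\|\ell-t\|^2=\|\ell-t/2\|^2+\tfrac14\|t\|^2 ,$$
so $\Phi-\frac14\|t\|^2$ is convex. Minimizing over $(c,\ell)$ gives $\phi=\min_t\{\psi_x(t)+\langle t,b\rangle\}$, where $\psi_x$ is closed and $\frac12$-strongly convex. The remaining claims follow from the duality between strong convexity and smoothness. ∎

For $0\le k<N$, define $\phi_k$ as $\phi$, with two changes: require $c_j=0$ for $j>k+1$, and replace $T$ by $\max\{T_1,\dots,T_k,T_{N+1}\}$. Then $\phi_k$ is convex and $82$-Lipschitz in $x$. It depends only on $x$, the vectors $u_1,\dots,u_k$, and the numbers $b_1,\dots,b_{k+1}$.

**Lemma C.2 (Alternating chain).** Let $0\le k<N$. Suppose that $|a_j|<\gamma$ for $k<j\le N$, and that $|b_j|<\gamma$ for $j>k+1$.

1. Then $\nabla_y\phi(x,y)\in\operatorname{span}(v_1,\dots,v_{k+1})$.
2. If also $|b_{k+1}|<\gamma$, then $\phi(x,y)=\phi_k(x,y)$.

*Proof of 1.* Take a minimizer, and suppose that $\sum_{j\ge k+2}\ell_j>2\gamma$. Let $J$ be the first index with $\sum_{j=k+2}^J\ell_j>2\gamma$. Form $\ell'$ by reducing $\ell_J$ until this sum equals $2\gamma$, and setting all later loads to zero. Put $t_j'=(t_j-\ell_j+\ell_j')_+$.

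The new triple is feasible. None of $\chi$, $\|\ell\|$ and $\|\ell-t\|$ increases. The toll term does not increase either, since $b_j+3\gamma>0$ on the modified slots. The values $T_j$ with $j<J$ are unchanged. For $j\ge J$, the inequalities $a_j+\gamma\ge0$ and $a_{k+1}+\gamma<2\gamma$ give
$$T_j'\le1-\sum_{i\le k+1}\ell_i-2\gamma\le T_{k+1}.$$
Thus $T$ does not increase, while $\sum_jj\ell_j$ strictly decreases. This contradicts optimality.

It follows that $\ell_j\le2\gamma$ for $j\ge k+2$. For these $j$, the variable $t_j$ may range over $[0,\ell_j]$, and
$$\partial\Phi/\partial t_j=t_j-\ell_j+b_j+3\gamma>0 .$$
Hence $t_j=0$, and Lemma C.1 gives the claim.

*Proof of 2.* On triples supported on the first $k+1$ slots, $T_j\le T_{N+1}$ for $j>k$. The two objectives therefore agree on such triples, and $\phi\le\phi_k$. For the converse, we transform an arbitrary feasible triple into one with this support, without increasing $\Phi$.

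Form $c'$ by moving all capacity beyond slot $k+1$ into that slot. Put $\Sigma=\sum_{j>k}S_j$. Then $\sum_jjc_j$ decreases by $\Sigma$, and the new distance $r'$ satisfies
$$r'^2-r^2=\sum_{k<j\le N}\big(a_j^2-(a_j-S_j)^2\big)\le2\gamma\Sigma . \tag{4}$$
Set $\ell_j'=t_j'=0$ for $j>k+1$, and let $e=\sum_{j>k+1}\ell_j$ be the removed load. There are two cases.

- *If $r'\le2$,* add $e$ to both $\ell_{k+1}$ and $t_{k+1}$. Then $T$ does not increase, and neither does $\chi$, by the Cauchy–Schwarz inequality. The new value of $\|\ell\|$ is irrelevant by (Z1). The toll term increases by at most $4\gamma e$, while $50\gamma\sum_jj\ell_j$ decreases by at least $50\gamma e$.
- *If $r'>2$,* discard the removed load. Then $\chi$, $\|\ell\|$, the toll term and $\sum_jj\ell_j$ do not increase. The new value of $T$ is irrelevant by (Z2).

In both cases the new triple is feasible, and $\|\ell-t\|$ does not increase. Let $\psi(\varrho)$ denote the expression for $\Psi$ with the *original* values of $T,\chi,\|\ell\|$, and with $r$ replaced by $\varrho$. The two cases show that $\Psi'\le\psi(r')$.

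As a function of $\varrho$, the first maximum is constant on $[0,1]$ and has slope at most $12$. The second has slope at most $8\varrho$ on $[0,2]$, and at most $70$ afterwards. Therefore $0\le\psi'(\varrho)\le48\varrho$ almost everywhere. With (4), this gives
$$\Psi'\le\psi(r)+24(r'^2-r^2)_+\le\Psi+48\gamma\Sigma .$$
The capacity term has decreased by $50\gamma\Sigma$, so $\Phi$ has not increased. ∎

**Lemma C.3 (Margin).** Let $x^\circ=\sum_ju_j$ and $y^\circ=\beta\sum_jv_j$. If $a_J\le2/3$ for some $J\le N$, then for every $y$,
$$\phi(x,y^\circ)-\phi(x^\circ,y)\ge\beta/3-206\gamma N .$$

*Proof.* At $x^\circ$, put all of $c,\ell,t$ in slot $N+1$, with value $1$. Then $r=T=0$ and $\chi=1$, so $\phi(x^\circ,y)\le1+203\gamma N$.

At $(x,y^\circ)$, take any feasible triple and let $\Lambda=\sum_j\ell_j$. We have $\chi\ge\Lambda^2$ and $4T\ge2(1-\Lambda)+\beta T_J$. The toll term is at least $\beta(\sum_{j\le J}\ell_j-2\gamma N)$. Hence
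$$\Phi\ge2(1-\Lambda)+\Lambda^2+\beta(1-a_J-\gamma-2\gamma N)\ge1+\beta/3-3\gamma N .$$
Subtracting the two bounds proves the claim. ∎

### C.2 UNBOUNDED QUERIES, SCALING AND $n$ PLAYERS

**Soft projection.** Define
$$\zeta(x)=\sqrt{\gamma^{-2}+\|x\|^2}-\gamma^{-1},\qquad\pi(x)=\frac{\nabla\zeta(x)}\gamma=\frac x{\sqrt{1+\gamma^2\|x\|^2}} .$$
Both maps are $1$-Lipschitz. Moreover, $\|\pi\|<1/\gamma$ and $0\preceq\nabla^2\zeta\preceq\gamma I$. For every vector $g$,
$$-3\|g\|\nabla^2\zeta\preceq\nabla^2\langle g,\pi\rangle\preceq3\|g\|\nabla^2\zeta . \tag{5}$$

To verify (5), rescale to $\gamma=1$. For a direction $e$, let $\rho=\sqrt{1+\|x\|^2}$ and $q=\|e\|^2-\langle\pi,e\rangle^2$. Then $\nabla^2\zeta[e,e]=q/\rho$. Differentiating this expression along $g$ gives
$$\nabla^2\langle g,\pi\rangle[e,e]=-\rho^{-2}\Big(q\langle\pi,g\rangle+2\langle\pi,e\rangle\big\langle g,\,e-\langle\pi,e\rangle\pi\big\rangle\Big).$$
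Now use $\|e-\langle\pi,e\rangle\pi\|\le\sqrt q$ and $|\langle\pi,e\rangle|\le\|e\|\le\rho\sqrt q$.

Set
$$U(x,y)=\phi(\pi(x),\pi(y))+246\,\zeta(x)-3\,\zeta(y),$$
and define $U_k$ in the same way from $\phi_k$. In $x$, both $\phi$ and $\phi_k$ are suprema of affine functions with slopes of norm at most $82$. In $y$, the function $\phi$ is an infimum of affine functions with slopes of norm at most $1$. By (5), $U$ is convex–concave and $U_k$ is convex in $x$.

The function $U$ is $328$-Lipschitz in $x$. It is $4$-Lipschitz and $8$-smooth in $y$. Consequently, $\nabla_yU(x,\cdot)$ is $\nu$-Hölder with constant $8$.

For $\|x\|\le\sqrt N$, both $\zeta(x)$ and $\|\pi(x)-x\|$ are at most $\gamma N/2$. Also, $\zeta\ge0$, and $\pi$ multiplies each vector by a number in $(0,1]$. Lemma C.3 therefore gives
$$U(x,y^\circ)-U(x^\circ,y)\ge\beta/3-372\gamma N\ge\beta/4\qquad\text{whenever }\min_j\langle u_j,x\rangle\le\tfrac23 . \tag{6}$$

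**The $n$-player game.** Given $s>0$, choose
$$N=2R,\qquad\beta=\min\{1,Hs^\theta/G\},\qquad\alpha_i=(L_i/L)^{1/(1+\nu)} .$$
Then $\sum_{i\ge2}\alpha_i^2=1$. Define
$$f_1(z)=\frac{Gs}{400}\,U(x,y),\qquad f_i=-f_1\ \ (i\ge2),\qquad\text{where }\ x=\frac{x_1}s,\quad y=\frac\beta s\sum_{i\ge2}\alpha_ix_i . \tag{7}$$
The function $f_1$ is convex in $x_1$, and it is concave and differentiable in $x_{-1}$. Hence $F$ is monotone. Its norm is at most $\frac G{400}\sqrt{328^2+4^2}\le G$. The Hölder constant of player $i\ge2$ is at most
$$\frac{Gs}{400}\cdot8\Big(\frac{\alpha_i\beta}s\Big)^{1+\nu}\le\alpha_i^{1+\nu}L=L_i .$$
Thus Assumptions 4.1 and 4.2 hold. Each oracle returns the subgradient of minimum norm.

Define $z^\circ$ by $z_1^\circ=s\sum_ju_j$ and $z_i^\circ=\alpha_is\sum_jv_j$ for $i\ge2$. Then $\|z^\circ\|^2=4Rs^2$. By convexity, concavity and (6), every $g\in F(z)$ satisfies
$$\langle g,z-z^\circ\rangle\ge m(s):=\frac{s\min\{G,Hs^\theta\}}{1600}\qquad\text{whenever }\min_j\langle u_j,x_1\rangle\le\frac{2s}3 . \tag{8}$$

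### C.3 HIDING THE CHAIN

**Lemma C.4.** Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $M\le d$. Suppose that each of $q_1,\dots,q_M$ is chosen using only independent randomness and the preceding numbers $\langle u,q_i\rangle$. Then
$$\Pr\big(\exists i:\ |\langle u,q_i\rangle|>\eta\|q_i\|\big)\le\frac M{d\eta^2}.$$

*Proof.* Adaptively choose orthonormal vectors $e_i$ with $q_i\in\operatorname{span}(e_1,\dots,e_i)$. Given the earlier numbers $\langle u,e_j\rangle$, the remaining component of $u$ is rotationally symmetric. Hence $(\langle u,e_i\rangle)_{i\le M}$ has the law of the first $M$ coordinates of $u$. Its squared norm has mean $M/d$, and Markov's inequality applies. ∎

Now draw all $u_j$ and $v_j$ independently and uniformly from the unit spheres of their blocks.

**Lemma C.5.** Let $0<\eta\le\gamma^2$, $M=(n+2)nR\tau+1$ and $d\ge4NM/\eta^2$. Run any $(R,\tau)$-protocol on (7), allowing proximal queries. With probability at least $\frac12$, its output satisfies
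$$|\langle u_j,\hat x_1\rangle|\le\eta\|\hat x_1\|\qquad\text{for all }j>R .$$

*Proof.* First consider gradient queries. Define a modified execution as follows. In round $k=0,\dots,R-1$, answer player 1 using $U_k$ in place of $U$. Answer the other players after replacing $\nabla_y\phi$ by $\sum_{j\le k+1}t_jv_j$. Within each round, list player 1's queries first.

In round $k$, player 1's answers use $u_1,\dots,u_k$, and the other answers use $v_1,\dots,v_{k+1}$. All remaining dependence on hidden vectors is through their inner products with the queried $x$ and $y$.

Condition on all hidden vectors except one. Lemma C.4 then applies to:

- $u_j$ and the points $x$ queried in rounds $k<j$, together with $\hat x_1$ if $j>R$;
- $v_j$ and the points $y$ queried in rounds $k<j-1$, together with those queried by player 1 in round $j-1$.

By a union bound over the $2N$ hidden vectors, with probability at least $\frac12$ each of these inner products is at most $\eta$ times the norm of the point, in absolute value. After applying $\pi$, the inner products at the queried points are strictly below $\gamma$.

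On this event, Lemma C.2 applies to every query. Its hypotheses are open conditions, so $U=U_k$ near each query of player 1, and their subdifferentials in $x$ agree. The other players' answers are also correct. By induction over the queries, the true and modified executions coincide.

Now allow proximal queries. For player 1, return the proximal point computed with $U_k$, and add it to the list of queried points. On the event above, $U=U_k$ near this point, so it is the true proximal point.

For player $i\ge2$, minimize the proximal objective over
$$\mathcal S=\operatorname{span}(x_2,\dots,x_n,v_1,\dots,v_{k+1}).$$
This uses the other hidden vectors only through their inner products with the blocks of the query. Add these blocks and the resulting point $y$ to the list. On the event above, Lemma C.2 gives $\nabla_yU\in\operatorname{span}(y,v_1,\dots,v_{k+1})\subseteq\mathcal S$ at that point. The restricted minimizer is therefore the global minimizer.

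Each query adds at most $n+2$ vectors to any list, which the choice of $M$ allows. ∎

### C.4 PROOF OF THEOREM 5.1

Use (7) with $s=B/(2\sqrt R)$. Let $\mathcal X_i$ be the ball of radius $\|z_i^\circ\|$. These radii do not depend on the hidden vectors, and $\mathcal Z$ has radius $B$.

Apply Lemma C.5 with $\eta=\gamma^2$. With probability at least $\frac12$, we have $\langle u_N,\hat x_1\rangle\le\gamma^2s\sqrt N\le s/3$. On this event, (8) applies to the midpoint $z=(\hat z+z^\circ)/2\in\mathcal Z$. For $g\in F(z)$,
$$\operatorname{Gap}(\hat z)\ge\langle g,\hat z-z\rangle=\langle g,z-z^\circ\rangle\ge m(s).$$
The gap is always nonnegative, so its expectation is at least $m(s)/2$. Some fixed choice of the hidden vectors attains this bound. ∎

### C.5 PROOF OF THEOREM 5.2

The upper bound follows from Theorem 4.5 and $\operatorname{Gap}(0)\le GB$. Theorem 5.1 gives the second term of the lower bound. For the first term, we adapt two classical instances to our gap. In both, $f_1$ depends only on $x_1$ and $\mathcal X_1$ is the ball of radius $B$. For $i\ge2$, we take $f_i=-f_1$ and $\mathcal X_i=\{0\}$.

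**Nonsmoothness.** Let $M=R\tau+1$ and $f_1=G\max_{j\le M}\langle-u_j,x_1\rangle$, with independent uniform unit vectors $u_j$ in separate blocks. The oracle returns $-Gu_j$ for the first maximizing index.

For each $j$, consider the execution in which the answer $-Gu_j$ is always replaced by $0$. Take $d\ge8M^3$. By Lemma C.4, with probability at least $\frac12$, the output of the $j$-th execution satisfies $\langle u_j,\hat x_1\rangle\le B/(2\sqrt M)$ for every $j$. Some $u_j$ is never returned in the true execution, which therefore coincides with the $j$-th one.

Let $x^\circ=BM^{-1/2}\sum_ju_j$. The midpoint argument of Appendix C.4 gives, on this event,
$$\operatorname{Gap}(\hat z)\ge f_1\Big(\frac{\hat x_1+x^\circ}2\Big)-f_1(x^\circ)\ge\frac{GB}{4\sqrt M}.$$

**Noise.** Suppose that $\sigma>0$. Let $d_1=1$ and $f_1=\pm\varepsilon x_1$, with a uniformly random sign and $\varepsilon=\min\{G,\sigma/\sqrt{R\tau}\}$. Add independent $\mathcal N(0,\sigma^2)$ noise to each answer of player 1. Every test for the sign errs with probability at least $\Pr(\mathcal N(0,1)>1)>0.15$. Hence $\mathbb E\operatorname{Gap}(\hat z)\ge0.15\,\varepsilon B$.

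The largest of the three lower bounds has the stated order. ∎

### C.6 PROOF OF THEOREM 5.3

Use (7) with $s^2=19\epsilon/R$. Substituting the definition of $\mathcal R_\epsilon$ shows that $R\le10^{-8}\mathcal R_\epsilon$ implies $m(s)>19\mu\epsilon$. On the other hand, $g=-\mu z^\star\in F(z^\star)$ satisfies
$$\langle g,z^\star-z^\circ\rangle\le\frac\mu4\|z^\circ\|^2=\mu Rs^2=19\mu\epsilon .$$
By (8), it follows that $\langle u_j,x_1^\star\rangle>2s/3$ for every $j$.

The regularizer is public. A gradient or proximal query to the regularized game can therefore be simulated by one such query to (7). We may assume that $\|\hat x_1\|\le G/\mu$, because projecting onto this ball does not increase the error.

Apply Lemma C.5 with $\eta=\min\{\gamma^2,s\mu/(3G)\}$. With probability at least $\frac12$, we have $\langle u_j,\hat x_1\rangle\le s/3$ for all $R$ indices $j>R$. Consequently,
$$\mathbb E\|\hat z-z^\star\|^2\ge\frac12\cdot R\cdot\frac{s^2}9=\frac{19}{18}\,\epsilon>\epsilon .$$
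Fixing the hidden vectors completes the proof. ∎
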